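# When Learned Signs Lose: A Width Lower Bound for Learning Rate Rewinding at Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gadhikar and Burkholz (2024) showed that, for a single ReLU neuron with noiseless Gaussian data, Learning Rate Rewinding (LRR) is never worse than Iterative Magnitude Pruning (IMP), because it inherits the weight signs found by dense training. We show that this guarantee fails for two neurons, and that the inherited signs are the reason. We study two-layer ReLU networks with $d$ Gaussian inputs, trained by population gradient flow from a small balanced initialization on the target $\phi(x_1)+\beta\phi(-x_1)$. For weight decay $\lambda>0$ and $(1+\lambda)/2<\beta<1$, we compute the exact probability that pruning one weight at a time ends in an optimal two-neuron network. It decreases strictly with the rewinding time. IMP needs a width independent of $d$, whereas LRR needs a width exponential in $d$. The lower bound holds for every pruning schedule and for weight rewinding after any fixed positive warm-up, at an initialization scale independent of width and dimension. Without weight decay, we prove at every width $m\ge2$, for $0<\beta<1/m$, that IMP can reach zero loss while LRR fails on the same mask.

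## 1 Introduction

Iterative pruning alternates between training a network and deleting its smallest weights. Its variants differ in where training resumes. Iterative Magnitude Pruning (IMP) returns to the initialization (Frankle & Carbin, 2019). Weight Rewinding (WR) returns to an early checkpoint (Frankle et al., 2020). Learning Rate Rewinding (LRR) keeps the trained weights (Renda et al., 2020). On standard benchmarks, the later starting points usually do better.

Gadhikar and Burkholz (2024) traced this ordering to parameter signs. They consider one neuron $a\phi(w^\top x)$ that learns $\phi(x_1)$. A wrong sign of $w_1$ can be repaired while the irrelevant inputs are present, but not after they are pruned. LRR keeps the repair and IMP discards it, so their success probabilities are $1/2$ and $1/4$. Their Theorem 2.3 adds that, without noise, LRR does at least as well as IMP from every balanced initialization of bounded size. Their experiments suggest that the advantage carries over to large networks.

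We ask how far the theorem itself carries over, and find that it already fails for two neurons. A sparse network with several neurons may need different signs on the same input. Random initialization supplies them. Dense training, however, pushes almost all neurons in the same direction, and it does so more reliably as irrelevant inputs are added. LRR then inherits a single sign, while IMP recovers both by rewinding.

**Contributions.** All results concern Gaussian inputs, population gradient flow, small balanced initialization, and the target $\phi(x_1)+\beta\phi(-x_1)$.

- With weight decay $\lambda>0$ and $(1+\lambda)/2<\beta<1$, one formula gives the success probabilities of IMP, WR and LRR when the last pruning steps remove one weight each (Theorem 2.2). Rewinding to initialization is strictly best for all widths $m\ge2$ and dimensions $d\ge2$. LRR needs width $\Theta\big(\sqrt d\,\sin^{-d}\frac{\pi}{1+\beta}\big)$ to succeed with constant probability.
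- For all $0<\lambda<\beta<1$, we prove an exponential width lower bound for LRR and for WR with a fixed positive warm-up. It covers every pruning schedule, at an initialization scale independent of $m$ and $d$ (Theorem 2.3).
- Without weight decay and for $0<\beta<1/m$, IMP can reach zero loss while LRR fails on the same mask (Theorem 2.4). This happens for targets arbitrarily close to $\phi(x_1)$.

### 1.1 Related Work

**Comparing rewinding rules.** Renda et al. (2020) and Paul et al. (2023) compare these methods empirically. Some exceptions to the advantage of LRR have been observed, on a wide residual network (Mikler, 2021) and under label noise (Jin et al., 2022). The closest theorem is that of Gadhikar and Burkholz (2024), which favors LRR. We know of no earlier proof of a separation in the opposite direction.

**Signs in sparse training.** Zhou et al. (2019), Oh et al. (2025) and Gadhikar et al. (2025) find that a mask together with its signs carries much of the information needed for sparse training. The last work also proves that, for one neuron, no smooth reparameterization can replace the sign correction of dense training. In our example this same correction causes the failure.

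**Early alignment.** At small initialization, neurons turn toward a few directions before they grow (Maennel et al., 2018). Boursier and Flammarion (2025) quantify this phase and show on three data points that it can lead arbitrarily wide dense networks to a spurious stationary point. Our Lemma A.3 is an instance of early alignment, and the failure of our dense network is of the kind they describe. Our subject is what pruning does afterwards: the failed dense run still finds a good mask, and the rewinding rule decides whether that mask can be trained.

**Two-neuron teachers.** Li et al. (2026) rule out spurious local minima with nonzero weights for two student neurons with fixed outer weights, when the two unit teacher vectors form an angle of at most $\pi/2$. Our teacher neurons are antipodal and unequal, and both layers are trained.

## 2 Theoretical Insights for a Two-Neuron Target

**Intuition.** Our target is a V with unequal slopes. A neuron that sees only $x_1$ learns the side on which it starts. A neuron that sees all $d$ inputs starts almost orthogonal to $x_1$ and is drawn to the steeper side, whatever its initial sign. Dense training therefore identifies the relevant input but learns only one side of the V. Rewinding to initialization keeps the first piece of information and undoes the damage.

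**Problem set-up.** Let $x\sim\mathcal N(0,I_d)$, $\phi(s)=\max\{s,0\}$, $m,d\ge2$ and $0\le\lambda<\beta<1$. The target and the network are

$$y(x)=\phi(x_1)+\beta\phi(-x_1),\qquad f(x)=\sum_{j=1}^m a_j\phi(w_j^\top x).$$

All unpruned parameters follow the gradient flow of

$$\mathcal L=\mathbb E\,(f(x)-y(x))^2+\frac\lambda2\sum_j\big(a_j^2+\|w_j\|^2\big).\tag{1}$$

At $w_j=0$ any subgradient may be used. Up to a change of time scale, the model of Gadhikar and Burkholz with infinitely many samples corresponds to $m=1$ and $\beta=\lambda=0$.

We initialize $a_j(0)=\pm\alpha/\sqrt m$ and $w_j(0)=\alpha u_j(0)/\sqrt m$, with independent uniform signs and independent uniform unit vectors $u_j(0)$. The signs and unit vectors form the *draw*, and $\alpha$ is the *scale*. We discard the null event that some $w_{j1}(0)=0$.

Let $\theta_j$ be the angle between $w_j$ and $e_1$, and let $J=\{j:a_j(0)>0\}$ be the set of *positive neurons*. The weights $w_{j1}$ with $j\in J$ are the *signal weights*. Let $k_+$ and $k_-$ count those that are initially positive and negative.

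**Pruning.** As in the single-neuron model, we prune input weights. A *schedule* is a sequence $md=n_0>n_1>\dots>n_R$. Round $0$ trains the dense network. Round $r$ keeps the $n_r$ remaining input weights of largest magnitude, with arbitrary tie-breaking, deletes neurons without inputs, and trains again. The last round runs to convergence. The others run for time $T\le\infty$, where $T=\infty$ also means convergence.

A step is *gradual* if $n_r\ge\frac23n_{r-1}$. This covers the usual rule of removing 20% of the weights. A mask is *admissible* if every surviving positive neuron keeps its signal weight. It is *univariate* if it contains only signal weights.

**IMP, WR and LRR.** WR with rewinding time $\tau$ starts every round from the masked state of the dense network at time $\tau$. IMP is the case $\tau=0$. LRR starts from the masked final state of the previous round, and we label it by $\tau=\infty$.

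**Success and collapse.** The objective (1) is globally minimized by a two-neuron network that computes

$$f^*(x)=(1-\lambda)\phi(x_1)+(\beta-\lambda)\phi(-x_1)$$

(Appendix A.1). A run *succeeds* if it ends at $f^*$, whose mean squared error is $\lambda^2$. It *collapses* if it ends at $f^*$ with at least one of the two terms missing. The error is then at least $(\lambda^2+\beta^2)/2$.

### 2.1 Training on a univariate mask

Once the irrelevant inputs are gone, signs decide the outcome.

**Proposition 2.1.** *Train on a univariate mask from any state with $a_j=|w_{j1}|>0$ for all remaining neurons. Training succeeds if the weights $w_{j1}$ take both signs, and collapses otherwise.*

For the target $\phi(x_1)$, it is desirable that every signal weight be positive. Here that pattern loses.

### 2.2 Exact success probabilities with irrelevant inputs

For a unit vector $u$ at angle $\theta$ to $e_1$, let $\kappa(\theta)=2\mathbb E[y\,\phi(u^\top x)]$. While the network is small, positive neurons climb this function. Its derivative is

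$$\kappa'(\theta)=-\Big(1-\frac{\theta}{\theta^*}\Big)\sin\theta,\qquad \theta^*=\frac{\pi}{1+\beta}>\frac\pi2 .\tag{2}$$

Thus a neuron turns toward $-e_1$ only if its angle exceeds $\theta^*$. Define $\vartheta$ by $\dot\vartheta=-\kappa'(\vartheta)$ and $\vartheta(0)=\pi/2$. It increases strictly to $\vartheta(\infty)=\theta^*$. In the small-scale limit, $\vartheta(\tau)$ is the initial angle of a neuron whose signal weight changes sign at time $\tau$.

Let $C_d(\theta)$ be the probability that a uniform unit vector has angle greater than $\theta$ to $e_1$, and set

$$F_m(c)=1-\Big(1-\frac c2\Big)^m-\Big(\frac{1+c}2\Big)^m+2^{-m}.$$

**Theorem 2.2.** *Let $\lambda>0$ and $(1+\lambda)/2<\beta<1$, and fix $\tau\in[0,\infty]$. For almost every draw, all sufficiently small $\alpha$, and then all sufficiently large $T\le\infty$, the following hold.*

*(a) Suppose that the schedule ends with $m,m-1,\dots,2$. The run with rewinding time $\tau$ succeeds if there are $j,k\in J$ with $\theta_j(0)<\vartheta(\tau)<\theta_k(0)$, and collapses otherwise. This condition has probability*

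$$F_m\big(C_d(\vartheta(\tau))\big),$$

*which is strictly decreasing in $\tau$.*

*(b) Suppose that all steps are gradual and $n_R=2$. Then IMP succeeds if $k_+<2k_-$ and $k_-<2k_+$. This condition has probability at least $1-2(0.973)^m$.*

In part (a), IMP succeeds with probability $1-2(3/4)^m+2^{-m}$ in every dimension. To evaluate LRR, we use that for fixed $\theta\in(\pi/2,\pi)$,

$$C_d(\theta)\le\tfrac12\sin^{d-1}\theta,\qquad C_d(\theta)=\Theta\big(d^{-1/2}\sin^d\theta\big).\tag{3}$$

For $c\le1/2$ we have $1-e^{-mc/2}-(3/4)^m\le F_m(c)\le mc/2$. Hence the width at which LRR first succeeds with probability $1/2$ is $\Theta(\sqrt d\,\sin^{-d}\theta^*)$.

For example, take $\beta=0.6$, $\lambda=0.01$, $d=1000$ and $m=20$. The success probability exceeds $0.99$ for IMP and is below $10^{-33}$ for LRR.

### 2.3 A lower bound for every schedule

In Theorem 2.2, the scale may depend on the draw, and so on $m$ and $d$. The separation does not rely on this, and LRR cannot avoid it by changing its schedule.

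**Theorem 2.3.** *Let $0<\lambda<\beta<1$, $\theta_0\in(\pi/2,\theta^*)$ and $\tau_0=2(\theta_0-\pi/2)/|\kappa'(\theta_0)|$. There are $\alpha_0,T_0>0$, depending only on $\beta,\lambda,\theta_0$, such that for all $m,d$ and $\alpha\le\alpha_0$ the following hold outside an event of probability at most $\frac m4\sin^{d-1}\theta_0$.*

*(a) For every schedule and every $T\in[T_0,\infty]$, LRR collapses, and so does WR with any $\tau>\tau_0$. This remains true if the magnitude masks are replaced by any nested admissible masks.*

*(b) Outside a further event of probability at most $3e^{-m/32}$, IMP with one pruning step to $n_1=\lceil3m/8\rceil$ succeeds for all sufficiently large $T$. If $\beta>(1+\lambda)/2$, it also succeeds when gradual steps follow, down to two input weights.*

Since $\tau_0\to0$ as $\theta_0\to\pi/2$, every fixed positive warm-up forces exponential width at a sufficiently small constant scale.

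### 2.4 Training without weight decay

The single-neuron theorem has no regularization. Our last result removes it as well.

**Theorem 2.4.** *Let $\lambda=0$ and $0<\beta<1/m$. Train to convergence and prune once, to $s$ input weights. There is $\delta>0$, depending only on $\beta$ and $m$, with the following property. Suppose that the draw satisfies*

$$\max\{k_+,k_-\}<s\le|J|\qquad\text{and}\qquad|\theta_j(0)-\pi/2|\le\delta\ \text{ for all }j\in J.$$

*Then, for all sufficiently small $\alpha$, IMP and LRR use the same univariate mask, IMP converges to $y$, and LRR converges to $\phi(x_1)$.*

The probability of the second condition tends to one as $d\to\infty$. The first has probability $1/8$ for $m=s=2$, and at least $1-3e^{-m/32}$ for $s=\lceil3m/8\rceil$.

**Insight.** For $m=s=2$, the first condition says that the initial signs of the relevant weights agree with those of the teacher. Dense training flips one of them to the wrong value. The guarantee that LRR is never worse than IMP therefore fails at width two, for targets arbitrarily close to $\phi(x_1)$.

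## 3 Consequences for Masks and Signs

Gadhikar and Burkholz separate the effects of masks and signs by experiments. In our model the analogous comparisons follow from the theorems. Consider the event of Theorem 2.3(b), with $T=\infty$ and one pruning step to $s=\lceil3m/8\rceil$. Its proof shows that the pruned network is univariate, with $a_j=w_{j1}>0$ for every remaining neuron.

**The mask is not the cause.** Both methods train the same mask. IMP reaches the global minimum on it, and so improves on the dense network, which collapses.

**Almost every sign pattern beats the learned one.** Keep the outer weights positive and choose any nonzero balanced magnitudes. By Proposition 2.1, exactly $2^s-2$ of the $2^s$ input sign patterns succeed. The exceptions are the learned pattern and its negative.

**Sign perturbations repair LRR.** Flip each remaining input weight independently with probability $q$. By the same proposition, LRR then succeeds with probability $1-q^s-(1-q)^s$.

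## 4 Conclusions

The sign flips that give LRR its advantage for one neuron can remove the variety of signs that a wider network needs. In our model this reverses the usual ranking of rewinding rules and, with weight decay, produces an exponential gap in the required width.

The results assume population gradient flow and small initialization, and they do not contradict the benchmark performance of LRR. Without weight decay we cover only $\beta<1/m$, so the gap in error shrinks with the width. Moreover, LRR fails here by preserving a mistake of dense training. We leave open whether a comparable separation exists when dense training finds a global minimum.

## A Appendix

### A.1 Preliminaries

**Gradients.** For unit vectors $u,v$ at angle $\theta$, the standard Gaussian formula (Cho & Saul, 2009; Tian, 2017) is

$$G(u,v):=2\mathbb E\big[\phi(v^\top x)\mathbf 1_{\{u^\top x>0\}}x\big]=\frac{(\pi-\theta)v+(\sin\theta)u}{\pi}.$$

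Thus $\|G\|\le1$ and $G(u,-v)=G(u,v)-v$. Since $\|(\sin\theta)u-\theta v\|\le\theta^2+\theta^3/6$, we also have

$$\|G(u,v)-v\|=\|G(u,-v)\|\le\theta^2/2.\tag{4}$$

Write $u_j=w_j/\|w_j\|$, and let $M_j$ project onto the inputs kept by neuron $j$. The flow is

$$\dot a_j=\langle w_j,g(u_j)\rangle-\lambda a_j,\qquad \dot w_j=a_jM_jg(u_j)-\lambda w_j,\tag{5}$$

$$g(u)=g_0(u)-\sum_ka_k\|w_k\|G(u,u_k),\qquad g_0(u)=G(u,e_1)+\beta G(u,-e_1).$$

Here $\langle w_j,g(u_j)\rangle=2\mathbb E[(y-f)\phi(w_j^\top x)]$, which is continuous also at $w_j=0$. If $u$ has angle $\theta$ to $e_1$, then

$$g_0(u)=\Big(1-\frac\theta{\theta^*}\Big)e_1+\frac{\sin\theta}{\theta^*}u.\tag{6}$$

Differentiating $\kappa(\theta)=\langle u,g_0(u)\rangle$ gives (2). In particular, $\kappa\ge\kappa_0:=\sin\theta^*/\theta^*>0$.

**Balance.** By (5), $a_j^2-\|w_j\|^2$ is multiplied by $e^{-2\lambda t}$ during training (cf. Du et al., 2018). Pruning can only increase it. Hence $\|w_j\|\le|a_j|$ always holds, with equality in the dense round. It follows that $|\dot a_j|\le C|a_j|$ on bounded time intervals, so $a_j$ never changes sign.

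All states below satisfy $\|w_j\|\le|a_j|$, with $a_j>0$ on $J$ and $a_j\le0$ off $J$. Within a round, deleted neurons are omitted from $J$ and from all sums. Put

$$S=\sum_ja_j^2,\qquad N=\sum_{j\notin J}a_j^2.$$

Then $\|g-g_0\|\le S$. As long as $S\le1$,

$$\|g\|\le3,\qquad \dot S\le6S,\qquad|\dot a_j|\le4|a_j|.\tag{7}$$

**Optimality of $f^*$.** Pointwise, $(y-f)^2\ge2\lambda|x_1|(y-f)-\lambda^2x_1^2$. By symmetry, $2\mathbb E[|x_1|\phi(w^\top x)]=\mathbb E|x_1||w^\top x|\le\|w\|$. So $2\lambda\mathbb E[|x_1|f]$ is at most the penalty in (1), and $\mathcal L\ge\lambda(1+\beta)-\lambda^2$. The balanced two-neuron representation of $f^*$ attains this value.

**Proof of (3).** For $\theta\ge\pi/2$,

$$C_d(\theta)=\frac{\int_0^{\sin\theta}s^{d-2}(1-s^2)^{-1/2}\,ds}{2\int_0^1s^{d-2}(1-s^2)^{-1/2}\,ds}.$$

Substituting $s=s'\sin\theta$ in the numerator gives the upper bound. For fixed $\theta>\pi/2$, the numerator is $\Theta(d^{-1}\sin^d\theta)$. The denominator is $\Theta(d^{-1/2})$. ∎

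### A.2 Proofs: Univariate Masks

Set $\beta_+=1$ and $\beta_-=\beta$. For $\sigma\in\{+,-\}$, the *class* $J_\sigma$ consists of the positive neurons whose signal weight currently has sign $\sigma$. For $j\in J_\sigma$, write $w_j=\sigma p_je_1+z_j$ with $p_j>0$ and $z_j\perp e_1$. Define

$$A_\sigma=\sum_{J_\sigma}a_j^2,\qquad P_\sigma=\sum_{J_\sigma}a_jp_j,\qquad r_\sigma=\beta_\sigma-P_\sigma.$$

On a univariate mask, (5) reduces to

$$\dot a_j=r_\sigma p_j-\lambda a_j,\qquad\dot p_j=r_\sigma a_j-\lambda p_j\qquad(j\in J_\sigma).\tag{8}$$

**Proof of Proposition 2.1.** The equality $a_j=p_j$ persists, and $\dot a_j=(\beta_\sigma-\lambda-A_\sigma)a_j$. So no weight reaches zero, and $\dot A_\sigma=2(\beta_\sigma-\lambda-A_\sigma)A_\sigma$. Hence $A_\sigma\to\beta_\sigma-\lambda$ for each nonempty class. The claim follows from $f=A_+\phi(x_1)+A_-\phi(-x_1)$. ∎

### A.3 Proofs: One Round on an Admissible Mask

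In A.3 and A.4 we assume $0<\lambda<\beta<1$. The main tool is a region that neither training nor magnitude pruning can leave.

Let $V=\sum_J(a_j^2-p_j^2)$. We will use that

$$\sum_J\|z_j\|^2\le V,\qquad P_\sigma\le A_\sigma\le P_\sigma+V.\tag{9}$$

Let $\mathcal T(\epsilon)$ be the set of states with nonzero signal weights such that

- **(T1)** $\|z_j\|\le\epsilon p_j$ for all $j\in J$;
- **(T2)** $V\le(\lambda\epsilon/8)^2$;
- **(T3)** $N\le\epsilon^2$;
- **(T4)** $A_\sigma\le\beta_\sigma-\lambda/2$ for both $\sigma$.

Put $\epsilon_0=\lambda^2/200$, and call a state *trapped* if it lies in $\mathcal T(\epsilon_0)$.

**Lemma A.1.** *Magnitude pruning of a trapped state gives an admissible mask. Applying any admissible mask to a trapped state gives a trapped state.*

*Proof.* By (T1), the signal weight is strictly the largest input weight of its neuron. If it is pruned, the whole neuron is deleted. An admissible mask leaves $a_j$ and $p_j$ unchanged for surviving positive neurons, and it cannot increase $\|z_j\|$, $V$, $N$ or $A_\sigma$. ∎

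**Lemma A.2.** *Train from a trapped state on an admissible mask.*

1. *At time $t$ the state lies in $\mathcal T(\epsilon_0e^{-\lambda t/4})$, and the classes are unchanged.*
2. *For $j\in J$, we have $a_j(t)\ge c\,a_j(0)$ with $c=c(\beta,\lambda)>0$.*
3. *The state converges to a trapped state, and $\sum_{J_\sigma}p_j^2\to\beta_\sigma-\lambda$ for each nonempty class. The latter convergence is uniform over masks and over initial states with a common positive lower bound on $\min_Ja_j$.*

*In particular, training succeeds if both classes are nonempty, and collapses otherwise.*

*Proof.* **Reduced equations.** Consider a state in $\mathcal T(\epsilon)$ with $\epsilon\le\epsilon_0$, and put $b_\sigma=\sum_{J_\sigma}a_jz_j$. Every $u_j$ with $j\in J_\sigma$ is within angle $\epsilon$ of $\sigma e_1$. Applying (4) to the terms of $g$ yields

$$g(u_j)=\sigma r_\sigma e_1-b_\sigma+\zeta_j,\qquad\|\zeta_j\|\le6\epsilon^2\qquad(j\in J_\sigma).$$

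Indeed, the target contributes an error of at most $\epsilon^2$, the positive neurons at most $2\epsilon^2(A_++A_-)\le4\epsilon^2$, and the others at most $N\le\epsilon^2$. Moreover, $r_\sigma\ge\lambda/2$ and $\|b_\sigma\|\le\sqrt V\le\lambda\epsilon/8$. With $\zeta_j^\perp$ the component orthogonal to $e_1$, (5) becomes

$$\begin{aligned}
\dot p_j&=a_j(r_\sigma+\sigma\zeta_{j1})-\lambda p_j,\\
\dot z_j&=a_jM_j(-b_\sigma+\zeta_j^\perp)-\lambda z_j,\\
\dot a_j&=p_jr_\sigma-\langle z_j,b_\sigma\rangle+\langle w_j,\zeta_j\rangle-\lambda a_j.
\end{aligned}\tag{10}$$

In particular $\dot p_j\ge-\lambda p_j$, so no signal weight reaches zero in finite time while the constraints hold.

**Invariance.** Let $\epsilon=\epsilon(t)=\epsilon_0e^{-\lambda t/4}$. It suffices to check that whenever all four constraints hold and one is tight, the flow points strictly into that constraint.

*(T1).* If $\|z_j\|=\epsilon p_j$, then $a_j\ge p_j$ and $12\epsilon<\lambda/8$ give

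$$\frac d{dt}\frac{\|z_j\|}{p_j}\le\frac{a_j}{p_j}\Big(\frac{\lambda\epsilon}8+12\epsilon^2-\frac{\lambda\epsilon}2\Big)<-\frac{\lambda\epsilon}4=\dot\epsilon.$$

*(T2).* Write $V=\sum_J(a_j^2-\|w_j\|^2)+\sum_J\|z_j\|^2$. Since $M_jz_j=z_j$, the mask drops out of its derivative:

$$\dot V=-2\lambda V-2\|b_+\|^2-2\|b_-\|^2+2\sum_Ja_j\langle z_j,\zeta_j\rangle\le-2\lambda V+12\epsilon^2\sqrt{2V}.$$

When (T2) is tight, the last term is at most $136\epsilon V/\lambda<\lambda V$. So $\dot V<-\lambda V$, whereas the bound in (T2) decays at rate $\lambda/2$.

*(T3).* Subadditivity of $\phi$ and $P_\sigma\le\beta_\sigma$ give the pointwise bound $f-y\le\sum_Ja_k\phi(z_k^\top x)$. Hence, for $j\notin J$,

$$2\mathbb E[(f-y)\phi(w_j^\top x)]\le\|w_j\|\sum_Ja_k\|z_k\|\le|a_j|\sqrt{2V}\le\lambda|a_j|/2.$$

Thus $\dot N\le-\lambda N$, whereas the bound in (T3) decays at rate $\lambda/2$.

*(T4).* By (10), $\dot A_\sigma\le2A_\sigma(r_\sigma+6\epsilon^2-\lambda)$. When (T4) is tight, (9) gives $r_\sigma\le\lambda/2+V$, so $\dot A_\sigma<0$.

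This proves part 1.

**Convergence.** Fix a nonempty class. Put $h_j=a_j+p_j$ and $H=\frac14\sum_{J_\sigma}h_j^2$, so that $P_\sigma\le H\le A_\sigma\le1$. By (9) and (10),

$$\Big|\frac d{dt}\log h_j-(\beta_\sigma-\lambda-H)\Big|\le14\epsilon^2.$$

For $\ell=\log\big(H/(\beta_\sigma-\lambda)\big)$, it follows that

$$\big|\dot\ell+2(\beta_\sigma-\lambda)(e^\ell-1)\big|\le28\epsilon^2,\qquad\Big|\frac d{dt}\log\frac{h_j^2}H\Big|\le56\epsilon^2.$$

We have $\int_0^\infty56\epsilon^2dt<1$. Therefore $\ell(t)\ge\min\{\ell(0),0\}-1$. Also, $h_j^2/H$ converges and stays within a factor $e$ of its initial value. Together these give $h_j(t)^2\ge e^{-2}(\beta-\lambda)h_j(0)^2$, which proves part 2.

The lower bound on $\ell$ bounds $(e^\ell-1)/\ell$ away from zero. Hence $\ell\to0$ exponentially, with constants that depend only on $\beta$, $\lambda$ and a lower bound on $H(0)$. Since $V$ and $N$ tend to zero uniformly, part 3 follows. The limiting function is the sum of $(\beta_\sigma-\lambda)\phi(\sigma x_1)$ over the nonempty classes. ∎

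**Lemma A.3.** *For every $\eta>0$ there are $\alpha_1,t_1>0$, depending only on $\beta,\lambda,\eta$, with the following property. Train on an admissible mask from a state with $S\le\alpha_1^2$, in which $w_j\ne0$ and $|\theta_j-\theta^*|\ge\eta$ for all $j\in J$. At time $t_1$ the state is trapped, and $J_+$ consists of the positive neurons that started with $\theta_j<\theta^*$.*

*Proof.* Let $\epsilon'=\arctan\epsilon_0$. Since $\epsilon'<\beta<\pi-\theta^*<\theta^*$, we may decrease $\eta$ so that the intervals $[\epsilon',\theta^*-\eta]$ and $[\theta^*+\eta,\pi-\epsilon']$ are nonempty. Let $\mu>0$ be the minimum of $|\kappa'|$ on their union. Set $t_1=2\pi/\mu$ and choose $\alpha_1$ with

$$\alpha_1^2e^{6t_1}\le\min\{\mu/2,\ \kappa_0,\ (\lambda\epsilon_0/8)^2\}.$$

By (7), $S$ is at most this minimum on $[0,t_1]$. This gives (T2)–(T4).

For $j\in J$, we have $\frac d{dt}\|w_j\|\ge a_j(\kappa_0-S)-\lambda\|w_j\|\ge-\lambda\|w_j\|$, so $w_j$ stays nonzero. Admissibility and (6) give $M_jg_0(u_j)=g_0(u_j)$. Thus, whenever $0<\theta_j<\pi$,

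$$\dot\theta_j=\frac{a_j}{\|w_j\|}\big(\kappa'(\theta_j)+\xi_j\big),\qquad|\xi_j|\le S.\tag{11}$$

On the two intervals, $\theta_j$ therefore moves away from $\theta^*$ at speed at least $\mu/2$. At time $t_1$ it is within $\epsilon'$ of $0$ or of $\pi$, according to the side on which it started. This is (T1). ∎

### A.4 Proofs: Iterative Pruning

**Lemma A.4.** *Fix the initialization, the rewinding time and the schedule. Suppose that, for all large $T$, every round is trapped at a time $t_1$ independent of $T$. Then the following hold for all sufficiently large $T\le\infty$.*

1. *A pruning step that removes a signal weight leaves a univariate mask.*
2. *If $\beta>(1+\lambda)/2$, a gradual step from a univariate mask with two nonempty classes leaves both classes nonempty.*

*Proof.* There are finitely many rounds. By (7) and Lemma A.2(2), the outer weights of the surviving positive neurons therefore have a positive lower bound that is independent of $T$. At the end of a round, $p_j^2\ge a_j^2-V$, while $V$ and all other input weights tend to zero as $T\to\infty$. This proves part 1.

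For part 2, consider a step from $n$ to $n'\ge2(n-n')$ weights, and suppose that it removes an entire class. By Lemma A.2(3), some member of that class has $p_j^2\ge(\beta-\lambda-o(1))/(n-n')$ as $T\to\infty$. All $n'$ survivors are at least as large and belong to the other class. Hence $1-\lambda\ge2(\beta-\lambda)-o(1)$. For large $T$ this contradicts $2\beta>1+\lambda$. ∎

**Proof of Theorem 2.2.**

**Every round is trapped.** Almost surely no $\theta_j(0)$ equals $\theta^*$, so Lemma A.3 applies to round $0$ for small $\alpha$. Under LRR, Lemmas A.1 and A.2 then keep all later rounds trapped, and every surviving neuron keeps its class.

Now let $\tau<\infty$. Let $\Phi$ be the flow on the sphere of the Lipschitz vector field $(I-uu^\top)g_0(u)$. In the dense round, $S\le\alpha^2e^{6\tau}$ up to time $\tau$ when $\alpha$ is small. Grönwall's inequality gives

$$u_j(\tau)\to v_j:=\Phi_\tau(u_j(0))\qquad(j\in J,\ \alpha\to0).$$

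The map $\Phi_\tau$ is bi-Lipschitz, so $v_j$ has a density on the sphere. Almost surely, $v_{j1}\neq0$ and

$$v_{j1}^2\ne\cos^2\theta^*\sum_{i\in K}v_{ji}^2\qquad\text{for every coordinate set }K\ni1,$$

because each equality defines the zero set of a nonzero homogeneous polynomial. There are finitely many pairs $(j,K)$. So there is one $\eta>0$ such that, for small $\alpha$, the rewinding point satisfies the hypotheses of Lemma A.3 under every admissible mask. By induction and Lemmas A.1–A.3, every mask is admissible and every round is trapped from time $t_1$ on.

**Part (a).** If $|J|\le1$, one class is empty and the run collapses. Otherwise the schedule passes through $|J|$, and by Lemma A.4(1) the mask then consists of exactly the signal weights. All remaining steps are gradual. By Lemmas A.4(2) and A.2, the run succeeds if both classes are present at this point, and collapses otherwise.

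Under LRR, neuron $j$ lies in $J_+$ exactly when $\theta_j(0)<\theta^*=\vartheta(\infty)$. For $\tau<\infty$, its class in every univariate round is the sign of $w_{j1}(\tau)$, which for small $\alpha$ is the sign of $v_{j1}$. Along $\Phi$ the angle solves $\dot\theta=\kappa'(\theta)$. So $v_{j1}>0$ exactly when $\theta_j(0)<\vartheta(\tau)$. This proves the criterion.

Put $c=C_d(\vartheta(\tau))$. Each neuron is positive with initial angle above $\vartheta(\tau)$ with probability $c/2$, and positive with angle below it with probability $(1-c)/2$. Inclusion–exclusion gives $F_m(c)$. As $\tau$ increases, $c$ decreases strictly from $1/2$. For $c<1/2$ and $m\ge2$,

$$F_m'(c)=\frac m2\Big[\Big(1-\frac c2\Big)^{m-1}-\Big(\frac{1+c}2\Big)^{m-1}\Big]>0.$$

**Part (b).** The condition implies $|J|\ge2$ and $\max\{k_+,k_-\}<\frac23|J|$. The first budget $n_r\le|J|$ exceeds $\frac23|J|$. Its mask is univariate by Lemma A.4(1), and it is too large to contain only one initial sign. Lemma A.4(2) preserves both signs until the end. Finally, Markov's inequality gives

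$$\mathbb P(k_+\ge2k_-)\le\mathbb E\,(5/4)^{k_+-2k_-}=\Big(\frac12+\frac5{16}+\frac4{25}\Big)^m<0.973^m,$$

and the same bound holds with $k_+$ and $k_-$ exchanged. ∎

**Proof of Theorem 2.3.** By (3) and a union bound, $\theta_j(0)\le\theta_0$ for all $j\in J$, outside an event of probability at most $\frac m4\sin^{d-1}\theta_0$. Take $\alpha_1,t_1$ from Lemma A.3 with $\eta=\min\{\theta^*-\theta_0,\pi-\theta^*\}$. Put $\nu=|\kappa'(\theta_0)|$ and decrease $\alpha_1$ so that $\alpha_1^2\le\nu/2$. Set $\alpha_0=\alpha_1e^{-3t_1}$ and $T_0=t_1$.

**Part (a).** From time $t_1$ on, the dense state is trapped with $J_-=\emptyset$. Lemmas A.1 and A.2 preserve this through all rounds of LRR, and of WR with $\tau\ge t_1$. These runs collapse.

It remains to treat $\tau_0<\tau<t_1$. Up to time $t_1$, the dense round has $S\le\alpha_1^2\le\nu/2$. On $[\pi/2,\theta_0]$ we have $\kappa'\le-\nu$, so by (11) angles in this interval decrease at speed at least $\nu/2$. Hence all signal weights are positive at time $\tau$.

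Under any admissible mask, the rewinding point thus has $S\le\alpha_1^2$ and $\theta_j<\pi/2$ for $j\in J$. By Lemma A.3, the round becomes trapped with $J_-=\emptyset$. By Lemmas A.1 and A.2, the next magnitude mask is admissible. Induction shows that the run collapses. In both cases we used only that the masks are admissible.

**Part (b).** By Hoeffding's inequality, each of the events $|J|<3m/8$, $k_+\ge3m/8$ and $k_-\ge3m/8$ has probability at most $e^{-m/32}$. Outside them, $\max\{k_+,k_-\}<n_1\le|J|$.

By Lemma A.2, the first mask is univariate for large $T$. It therefore contains both initial signs. Every later round starts with angles $0$ or $\pi$ and with $S\le\alpha^2$, so Lemma A.3 applies. Lemma A.2 gives success after one step, and Lemma A.4(2) covers further gradual steps. ∎

### A.5 Proofs: No Weight Decay

For $\lambda=0$, the region $\mathcal T(\epsilon)$ is no longer available. We use a local minimum argument and the following result.

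**Gradient inequality (Kurdyka, 1998, Theorem 1).** *Let $U\subset\mathbb R^n$ be open and bounded, and let $\Delta:U\to(0,\infty)$ be differentiable and definable in an o-minimal structure. There are $\rho>0$ and a positive, strictly increasing $C^1$ function $\Psi$ on $(0,\infty)$ such that $\Psi'(\Delta)\|\nabla\Delta\|\ge1$ at all points of $U$ where $\Delta<\rho$.*

**Proof of Theorem 2.4.** Fix $\beta'\in(\beta,1/m)$. Let $\mathcal K$ be the compact set of states with

$$w_j=a_je_1,\ \ a_j\ge\sqrt{\beta'}\quad(j\in J),\qquad\sum_Ja_j^2=1,\qquad a_j=0,\ w_j=0\quad(j\notin J).$$

On $\mathcal K$, the network computes $\phi(x_1)$ and $\mathcal L=\beta^2/2$.

**Step 1: the dense flow enters any given neighborhood of $\mathcal K$ if $\alpha$ is small.** Choose $\gamma\in(0,1/4)$ with $e^{-98\gamma}/m\ge\beta'$. Choose $t'$ so that the solution of $\dot\theta=\kappa'(\theta)$, $\theta(0)=\pi/2$, is below $\gamma$ at time $t'$.

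The dense flow is balanced. For $j\in J$, it satisfies $\dot\theta_j=\kappa'(\theta_j)$ and $\frac d{dt}\log a_j=\kappa(\theta_j)$ up to errors of size $S$. Write $\bar\theta=\max_J\theta_j$. By continuous dependence there is $\delta=\delta(\beta,m)>0$ such that, for small $\alpha$, at time $t'$,

$$\bar\theta\le\gamma,\qquad|\log(a_j/a_k)|\le\gamma\quad(j,k\in J).$$

Let $t''$ be the first time at which $S=s_0:=\min\{\kappa_0/2,1/8\}$. Until then, $\langle u,g(u)\rangle\ge\kappa_0/2$ for every $u$. So positive neurons grow exponentially, and $N(t)\le\alpha^2e^{-\kappa_0t}$. Thus $t''$ is finite, and by (7) it tends to infinity as $\alpha\to0$.

On $[0,1/2]$ we have $\kappa'(\theta)\le-\theta/2$. For $j,k\in J$, the component of $G(u_j,u_k)$ orthogonal to $u_j$ has norm at most $2\bar\theta$. Therefore, almost everywhere on $[t',t'']$ and as long as $\bar\theta\le1/2$,

$$\frac{d\bar\theta}{dt}\le-\frac{\bar\theta}2+2S\bar\theta+N\le-\frac{\bar\theta}4+N.$$

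For $\alpha^2\le\gamma\kappa_0$, this gives $\bar\theta\le2\gamma$ throughout and $\int_{t'}^{t''}\bar\theta\,dt\le8\gamma$. It also gives $\bar\theta(t'')\to0$ as $\alpha\to0$.

By (7), the function $w\mapsto2\mathbb E[(y-f)\phi(w^\top x)]$ is $3$-Lipschitz. Hence $|\frac d{dt}\log(a_j/a_k)|\le6\bar\theta$, and $|\log(a_j/a_k)|\le49\gamma$ at time $t''$.

As $\alpha\to0$, every limit point of the state at time $t''$ thus has $S=s_0$ and $N=0$, with $w_j=a_je_1$ and $a_j^2\ge\beta'S$ on $J$. From such a point the flow is $\dot a_j=(1-S)a_j$, which converges to a point of $\mathcal K$. The balanced equations $\dot w_j=\pm\|w_j\|g(u_j)$ are locally Lipschitz in $(w_1,\dots,w_m)$, also at $w_j=0$, because $G$ is Lipschitz. Continuous dependence over a finite time interval completes the step.

**Step 2: a lower bound on the loss near $\mathcal K$.** Consider states with $a_j\le0$ off $J$. Put $c_j=|a_j|\|w_j\|$, omitting neurons with $c_j=0$. Write $f=f_+-f_-$, where $f_+$ collects the positive neurons. Let $\|\cdot\|_-$ be the Gaussian $L^2$ norm on $\{x_1<0\}$. In polar coordinates,

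$$I_j:=\|\phi(u_j^\top x)\|_-^2=\frac1\pi\int_0^{\theta_j}\sin^2\psi\,d\psi,\qquad B_j:=2\mathbb E[\phi(u_j^\top x)\phi(-x_1)]=\frac1\pi\int_0^{\theta_j}\psi\sin\psi\,d\psi.$$

Thus $I_j\le B_j$. For $\theta_j<\pi$ we also have $B_j\le(\theta_j/\sin\theta_j)I_j$, where the ratio is read as $1$ at $\theta_j=0$.

Define $\omega>0$ by $\beta=(1-3\omega)\beta'$. Let $W$ be the open neighborhood of $\mathcal K$ of a radius so small that, on $W$, the signal weights exceed all other input weights and

$$\beta\frac{\theta_j}{\sin\theta_j}\le(1-2\omega)c_j\quad(j\in J),\qquad\sum_{j\notin J}c_j\le\omega\beta.$$

Set $X=\sum_Jc_j^2I_j$ and $Y=\sum_{j\notin J}c_jI_j$. Since ReLUs are nonnegative, $\|f_+\|_-^2\ge X$. By Cauchy–Schwarz, $\|f_-\|_-^2\le\omega\beta Y$. Consequently,

$$\|f\|_-^2\ge(1-\omega)\|f_+\|_-^2-\omega^{-1}\|f_-\|_-^2\ge(1-\omega)X-\beta Y.$$

Discarding the loss on $\{x_1>0\}$, we obtain

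$$\begin{aligned}
\Delta:=\mathcal L-\frac{\beta^2}2&\ge\|f\|_-^2-\beta\sum_Jc_jB_j+\beta\sum_{j\notin J}c_jB_j\\
&\ge(1-\omega)X-\beta Y-(1-2\omega)X+\beta Y=\omega X.
\end{aligned}\tag{12}$$

**Step 3: convergence of the dense flow.** We use the standard length argument (Absil & Kurdyka, 2006). Let $U$ be the set of states in $W$ with all $w_j\ne0$, with $a_j<0$ off $J$, and with $\Delta>0$. The loss is differentiable on $U$. It is built from semialgebraic functions and $\arccos$, so $\Delta$ and $U$ are definable in the o-minimal structure $\mathbb R_{\rm an}$.

By balance, the dense flow has nonzero neurons at all finite times. If it reaches $\Delta=0$ inside $W$, it is at a local minimum by (12), and it stays there. Otherwise, while it is in $W$ with $\Delta<\rho$, the gradient inequality gives

$$-\frac d{dt}\Psi(\Delta)=\Psi'(\Delta)\|\nabla\mathcal L\|^2\ge\|\nabla\mathcal L\|.$$

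The length that it then travels inside $W$ is at most $\Psi(\Delta)-\Psi(0+)$, evaluated at the starting point. This bound tends to zero as the starting point approaches $\mathcal K$. By Step 1, for small $\alpha$ the flow eventually stays in $W$ and converges to a point of $W$.

At the limit, $\Delta=0$. Otherwise the gradient inequality would bound the speed from below, contradicting finite length. Now (12) gives $X=0$, so $w_j=a_je_1$ for every $j\in J$.

**Step 4: pruning and retraining.** The limit lies in $W$ and $s\le|J|$, so the mask is univariate. LRR starts from $a_j=w_{j1}>0$ for all remaining neurons. By the proof of Proposition 2.1, it converges to $\phi(x_1)$.

Since $s>\max\{k_+,k_-\}$, IMP starts with both classes nonempty. For $\alpha^2<\beta$, both $r_\sigma$ are initially positive. By (8),

$$\dot r_\sigma=-r_\sigma\sum_{J_\sigma}(a_j^2+p_j^2).$$

So $r_\sigma$ stays positive, all $a_j$ and $p_j$ increase, and $r_\sigma\to0$ exponentially. Hence IMP converges to $y$. ∎
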